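# Integrated Feedback Can Beat Direct Feedback: Optimal Rates for Multi-resolution Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization with multi-resolution queries, each of which returns the average of the objective over a window of chosen location and size. Existing guarantees aim to match direct evaluations. We prove that averages can be polynomially better. On the unit ball of a Matérn-$\nu$ space in dimension $d\ge2$, direct evaluations cannot improve on simple regret $T^{-\nu/d}$, even without noise. For balls, and for every smooth convex window with positive curvature, the optimal rate under sufficiently small polynomial noise is $T^{-1/p+o(1)}$, where

$$\frac1p=\min\Big\{\nu,\ \frac12+\frac{2\nu-1}{d+1},\ \frac12+\frac\nu d\Big\}.$$

For $\nu\ge1/2$ this exponent is at least $1/2$ in every dimension. For $\nu\ge d/(d-1)$ it is optimal among all linear measurements. Two batches suffice, and a gain appears as soon as the noise is polynomially smaller than the target accuracy. Polytope windows never give a gain. Gaussian windows give none under polynomial noise, but attain the rate above with exact feedback.

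## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function $f$ using few evaluations. In Indirect Query Bayesian Optimization (IQBO), introduced by Zhang et al. (2024), the agent sees conditional expectations of $f$. In its multi-resolution form, the agent picks a location $\xi$ and a size $\delta$, and observes the average of $f$ over the corresponding window.

Zhang et al. ask which feedback mechanisms allow performance comparable to direct feedback. Their multi-resolution analysis treats averaging as a bias, and shrinks the windows quickly enough to recover a direct-query regret bound. This leaves a more basic question: *is direct feedback the right benchmark, or can averages do better?*

They can do much better. A peak of width $h$ is met by a random point with probability about $h^d$. It is met by the boundary of a large random ball with probability about $h$, and differences of nearby ball averages isolate that boundary. The difficulty is that the rest of the function contributes along the same boundary. We control this interference with a first batch that locates the energy of $f$. A Strichartz estimate shows that this batch cannot miss much of it.

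The table gives the number of queries needed for regret $\varepsilon$, up to factors $\varepsilon^{o(1)}$. The noise level is $\sigma$, and $\alpha$ is any sufficiently large constant.

| Feedback | $\sigma=\varepsilon^\alpha$ | $\sigma=0$ |
|---|---|---|
| Direct | $\varepsilon^{-d/\nu}$ | $\varepsilon^{-d/\nu}$ (Bull 2011) |
| Polytope windows | $\varepsilon^{-d/\nu}$ | $\varepsilon^{-d/\nu}$ |
| Gaussian windows | $\varepsilon^{-d/\nu}$ | at most $\varepsilon^{-p}$ |
| Curved windows | $\varepsilon^{-p}$ | at most $\varepsilon^{-p}$ |

Both upper bounds in the last column are tight when $\nu\ge d/(d-1)$. For the Matérn-$5/2$ kernel in ten dimensions with $\sigma\le\varepsilon^4$, balls reduce the count from $\varepsilon^{-4}$ to $\varepsilon^{-4/3}$.

We make four **contributions**. 1) We give a two-batch policy for curved windows that beats the lower bound for direct queries. 2) We prove matching lower bounds in all three smoothness regimes. 3) For $\nu\le d^2/(d+3)$, we determine the optimal exponent at every polynomial noise level. 4) We show that cubes and Gaussians, the two windows considered by Zhang et al., behave differently from balls and from each other.

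## 2 Problem Setup and Motivations

Fix $d\ge2$ and $\nu>0$, and put $s=\nu+d/2$. We maximize $f:\mathbb R^d\to\mathbb R$ over $\mathcal X=[0,1]^d$. A *window* is a random vector $\eta$ with known law. The query $a_t=(\xi_t,\delta_t)\in\mathbb R^d\times[0,1]$ returns

$$z_t=g(a_t)+\sigma\zeta_t,\qquad g(\xi,\delta)=\mathbb E f(\xi+\delta\eta),$$

where the $\zeta_t$ are independent standard normals and $\sigma\ge0$ is known. Direct queries have $\delta=0$. Windows may extend beyond $\mathcal X$.

**Definition 2.1 (Windows).** A window is *curved* if it is uniform on a convex body $W$ whose boundary is $C^\infty$ with positive Gaussian curvature. It is a *polytope window* if it is uniform on a convex polytope with nonempty interior. It is *Gaussian* if $\eta\sim\mathcal N(0,I)$.

**Motivation: Sensor footprints and regional totals.** An imaging sensor integrates over its footprint, and a database may report totals over regions. In both cases the designer chooses a shape, and our results say what that choice is worth. We charge every query equally. If coarse queries are cheaper, as in Zhang et al., the advantage over direct queries only grows.

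**Evaluation Metric.** Zhang et al. model $f$ as a Gaussian process sample. We use the worst case over a reproducing kernel Hilbert space (RKHS), where the optimal rates for direct queries are known.

**Assumption 2.2.** The function $f$ lies in the unit ball $\mathcal F$ of $H^s(\mathbb R^d)$. Up to an equivalent norm, this space is the Matérn-$\nu$ RKHS.

**Definition 2.3 (Query complexity).** $T_\sigma(\varepsilon)$ is the least $T$ such that some randomized adaptive policy makes at most $T$ queries and returns $\hat x\in\mathcal X$ with

$$\sup_{f\in\mathcal F}\ \mathbb E\big[\max_{\mathcal X}f-f(\hat x)\big]\le\varepsilon .$$

Throughout, $\varepsilon$ is sufficiently small. Constants $c,C$ depend only on $d$, $\nu$, the window and any displayed subscript. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$. We write $N=\varepsilon^{-d/\nu}$ and

$$p_1=\frac1\nu,\qquad p_2=\frac{2(d+1)}{4\nu+d-1},\qquad p_3=\frac{2d}{2\nu+d},\qquad p=\max_i p_i .$$

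The maximum is $p_1$ for $\nu\le1/2$, $p_3$ for $\nu\ge d/(d-1)$, and $p_2$ in between. Always $p<d/\nu$.

## 3 Background and Related Work

**Direct queries.** Bull (2011) proved that the optimal noise-free simple regret is of order $T^{-\nu/d}$, also for randomized policies. At constant noise it is $T^{-\nu/(2\nu+d)}$ up to logarithms (Scarlett et al. 2017; Vakili et al. 2021).

**Integrated feedback.** Related models include aggregated feedback (Zhang et al. 2022), uncertain inputs (Oliveira et al. 2019) and linear partial monitoring (Kirschner et al. 2023). We know of no earlier result in which location–scale averages improve the minimax exponent of direct queries.

**General linear measurements.** The closest results come from information-based complexity. Deterministic methods cannot beat $T^{-\nu/d}$ even with arbitrary exact linear measurements (see Novak 1988). Mathé (1991) showed that randomized measurements approximate Sobolev functions uniformly at rate $T^{-\nu/d-1/2}$, up to logarithms, and Heinrich (1992) proved lower bounds. See also Byrenheid et al. (2018) and Krieg and Ullrich (2026). Krieg (2026) bounds the gain from randomization in optimization over general convex symmetric classes.

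Mathé's measurements are Gaussian combinations of many basis coefficients. Ours are nonnegative averages with only $d+1$ parameters. We determine when this small family is equally powerful, and the optimal exponent when it is not.

**Tomography and Fourier analysis.** Alberti et al. (2023) recover sparse signals from complete Radon projections at random angles. We count scalar measurements and assume no sparsity. Our estimator combines filtered backprojection, the median of means, and allocation by a pilot sample, a device also used by Heinrich (2024). The analysis uses the estimates of Strichartz (1977), and one lower bound adapts Knapp's example for their sharpness. A contrast between balls and boxes is familiar in discrepancy theory (Beck and Chen 1987).

## 4 Methods

In this section the window is curved and $\sigma\le\varepsilon$. We first turn queries into probes of a frequency band, and then decide where to place the probes.

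### 4.1 Multi-resolution Probes

Write $m(D)$ for the Fourier multiplier with symbol $m$. With $\varphi(\omega)=\mathbb Ee^{i\omega\cdot\eta}$, we have $g(\cdot,\delta)=\varphi(\delta D)f$.

**Schedule.** For a large constant $C_1$, let

$$\kappa=\min\Big\{\frac{d-1}{d},\ \frac{2s(d-1)}{3\nu(d+1)}\Big\},\qquad n=C_1\big(\varepsilon^{-p}+N(\sigma/\varepsilon)^\kappa\big),\qquad \bar e=\frac{\varepsilon^2}{n}.$$

Note that $\kappa=1-1/d$ exactly when $\nu\le d^2/(d+3)$. Let $h_l=2^{-l}n^{-1/d}$, and let $L$ be the least $l\ge0$ with $h_l\le\varepsilon^{1/\nu}$. Level $l\in\{1,\dots,L\}$ uses sizes $\delta\in[r_l,2r_l]$, where

$$r_l=\rho_lh_l,\qquad \rho_l^{d-1}=\max\Big\{1,\ \frac{\min(\bar e,h_l^{2s})}{n\varepsilon^2h_l^{2d}}\Big\}.$$

Let $\pi_l$ be the uniform law on $[r_l,2r_l]$, and let $d\mu_l=d\xi\,d\pi_l(\delta)$. Call level $l\ge1$ *coarse* if $h_l^{2s}\ge\bar e$, and *fine* otherwise. For $V_l=(r_l^{d-1}h_l^{d+1})^{-1}$, the definitions give

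$$V_l=n^2\ \text{ at coarse levels},\qquad V_lh_l^{2s}\le n\varepsilon^2\ \text{ at fine levels}.\tag{1}$$

In particular, among coarse levels, higher frequencies use larger windows.

**Bands.** Fix a radial cutoff $0\le\chi\le1$ of Gevrey class 2, equal to $1$ on $|\omega|\le1$ and to $0$ on $|\omega|\ge2$. Put $\psi(\omega)=\chi(\omega)-\chi(2\omega)$, $f_0=\chi(h_0D)f$ and $f_l=\psi(h_lD)f$. Then $f=\sum_{l\ge0}f_l$, and for $l\ge1$,

$$\|f_l\|_2\le Ch_l^s,\qquad\|f_l\|_\infty\le Ch_l^\nu.\tag{2}$$

The periodization $\Theta(\omega)=\sum_{k\in\mathbb Z^d}\psi(\omega+2\pi k)=\sum_{j\in\mathbb Z^d}c_je^{ij\cdot\omega}$ has real coefficients with $|c_j|\le Ce^{-c|j|^{1/2}}$. Define

$$u_l(\xi,\delta)=\rho_l^{(d+1)/2}\sum_jc_j\,g(\xi+h_lj,\delta).$$

A *probe* at $(\xi,\delta)$ evaluates this sum over $|j|\le C\log^2(1/\varepsilon)$ with fresh queries. The tolerance $\Delta_l=(\bar eh_l^d/\rho_l)^{1/2}$ is at least a fixed power of $\varepsilon$, and $f$ is bounded. So for large $C$ the output $Z$ satisfies

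$$|\mathbb EZ-u_l|\le\Delta_l,\qquad \mathbb E(Z-u_l)^2\le\tau_l^2:=\Delta_l^2+\sigma^2\rho_l^{d+1}\sum_jc_j^2.\tag{3}$$

**Backprojection.** Fix a smooth radial $\tilde\psi$, equal to $1$ on $1/2\le|\omega|\le2$ and supported in $\Omega=\{1/4\le|\omega|\le4\}$. Fix a nonzero smooth $\beta\ge0$ supported in $(1,2)$. Let $K_{l,\delta}$ be the convolution kernel with symbol

$$\beta(\delta/r_l)\,\rho_l^{(d+1)/2}\,\overline{\varphi(\delta\omega)}\,\frac{\tilde\psi(h_l\omega)}{S_{\rho_l}(h_l\omega)},\qquad S_\rho(\omega)=\rho^{d+1}\int\beta(t)|\varphi(t\rho\omega)|^2dt .$$

### 4.2 Pilot-Weighted Backprojection

The algorithm uses the following objects.

- The weight $w_{x,r}(y)=(1+|y-x|^2/r^2)^{-d}$.
- The repetition count $\Gamma=\lceil C_2\log(1/\varepsilon)\rceil$, with $C_2$ large.
- The boxes $\mathcal X_i=[-iR,1+iR]^d$, with the constant $R\ge1$ from Appendix A.
- A real Schwartz function $\vartheta$ whose Fourier transform is $1$ on $|\omega|\le2$ and $0$ on $|\omega|\ge3$.
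- A net $\mathcal G\subset\mathcal X$ on which every $f\in\mathcal F$ attains its maximum up to $\varepsilon$. Hölder continuity gives such a net of size polynomial in $1/\varepsilon$.

> **Algorithm 1: Pilot-Weighted Backprojection**
>
> **Batch 1.** Query $(h_0j,0)$ for all $j\in\mathbb Z^d$ with $h_0j\in\mathcal X_1$, obtaining $z_j$. For each $i\le\Gamma$ and each coarse $l$, probe at the points of an independent Poisson process $\Pi_{i,l}$ of intensity $\Gamma n\,d\mu_l$, restricted to $\xi\in\mathcal X_3$. Set
> $$\hat e_i(x)=\bar e+\frac1{\Gamma n}\sum_{l\text{ coarse}}\ \sum_{\Pi_{i,l}}w_{x,r_l}(\xi)^2Z^2,\qquad \Lambda(x)=\frac n{\bar e}\min_i\hat e_i(x).$$
>
> **Batch 2.** For each $1\le l\le L$, probe at the points of $\Gamma$ independent Poisson processes of intensity $\Lambda(\xi)\,d\mu_l$, restricted to $\xi\in\mathcal X_2$. Let $\hat f_l(x)$ be the median of the $\Gamma$ sums $\sum K_{l,\delta}(x-\xi)Z/\Lambda(\xi)$. Put $\hat f_>=\sum_{l=1}^L\hat f_l$.
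>
> **Return** a maximizer over $\mathcal G$ of
> $$\hat f(x)=\hat f_>(x)+\sum_{j:\,h_0j\in\mathcal X_1}\big(z_j-\hat f_>(h_0j)\big)\,\vartheta(x/h_0-j).$$

By Hölder continuity, the $O(n)$ direct queries can be replaced by sufficiently small windows.

## 5 Theoretical Analysis

We state the upper bound, then the lower bounds, and then the results for other windows. All proofs are in Appendix B.

### 5.1 Upper Bound for Curved Windows

We first check that the schedule is feasible. The exponents $p_1,p_2,p_3$ arise from its three endpoints.

**Lemma 5.1 (Schedule).** We have $h_0^s\le\varepsilon$. For $1\le l\le L$ we have $r_l\le1/2$ and $\tau_l^2h_l^{-d}\le Cn\varepsilon^2$. Every coarse level satisfies $l\le L$ and $r_l^d(h_l^{2s}+\tau_l^2)\le C\bar e$.

Next, the probes determine each band.

**Lemma 5.2 (Inversion).** For $1\le l\le L$, we have $\|u_l\|_{L^2(\mu_l)}\le Ch_l^s$ and

$$f_l(x)=\int K_{l,\delta}(x-\xi)\,u_l(\xi,\delta)\,d\mu_l .$$

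The variance of a Monte Carlo estimate of this integral is governed by the local energies

$$e_l(x)=\int w_{x,r_l}(\xi)^2|u_l|^2d\mu_l,\qquad e(x)=\max\big\{\bar e,\ \max_{l\text{ coarse}}e_l(x)\big\}.$$

The key step is that curvature prevents this energy from concentrating on a set of probes of measure much less than $1/n$. Put $q=2(d+1)/(d-1)$.

**Lemma 5.3 (Non-concentration).** For every coarse $l$ and every $x$,

$$\|w_{x,r_l}u_l\|_{L^q(\mu_l)}\le Cn^{1/(d+1)}e(x)^{1/2}.$$

The first batch therefore finds the energy wherever it lies.

**Lemma 5.4 (Pilot).** If $L\ge1$, then with probability at least $1-\varepsilon$ we have $\Lambda\ge cn\,e/\bar e$ on $\mathcal X_2$ and $\int_{\mathcal X_2}\Lambda\le CLn$.

**Theorem 5.5 (Upper bound).** For a curved window and every $\sigma\ge0$,

$$T_\sigma(\varepsilon)=\tilde O\Big(\varepsilon^{-p}+N\big[(\sigma/\varepsilon)^\kappa+(\sigma/\varepsilon)^2\big]\Big).$$

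The bound is attained with two batches.

One more query at $\hat x$ gives the same guarantee for the instant regret of Zhang et al. (2024).

### 5.2 Lower Bounds

**Theorem 5.6 (Lower bounds).** Let $\sigma\ge0$.

(a) For every window, $T_\sigma(\varepsilon)\ge cN(\sigma/\varepsilon)^2$.

(b) For every window, $T_\sigma(\varepsilon)\ge c\,\varepsilon^{-p_3}/\log(1/\varepsilon)$. This holds even for arbitrary exact linear measurements.

(c) For a curved window, $T_\sigma(\varepsilon)\ge c\big(\varepsilon^{-p_1}+N(\sigma/\varepsilon)^{1-1/d}\big)$.

(d) For a curved window and every $\gamma\in(0,1]$, $T_\sigma(\varepsilon)\ge c_\gamma\varepsilon^{-p_2}(\sigma/\varepsilon)^\gamma$.

The hard instances are an isolated peak for $p_1$, a thin oscillating plate for $p_2$, and a peak in random clutter for $p_3$. Comparing Theorems 5.5 and 5.6, with $\gamma$ arbitrarily small, gives the optimal exponent.

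**Corollary 5.7.** For a curved window and $\sigma=\varepsilon^\alpha$ with fixed $\alpha\ge0$,

$$\lim_{\varepsilon\to0}\frac{\log T_\sigma(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{p,\ \frac d\nu-\frac{d-1}d(\alpha-1),\ \frac d\nu-2(\alpha-1)\Big\}$$

provided that $\nu\le d^2/(d+3)$, or $\alpha\le1$, or $\alpha\ge1+(d/\nu-p)/\kappa$. For every $\nu$, curved windows improve polynomially on direct queries if and only if $\alpha>1$.

### 5.3 Polytope and Gaussian Windows

**Theorem 5.8 (The shape matters).** Let $\gamma\in(0,1]$.

(a) For a polytope window and every $\sigma\ge0$, $T_\sigma(\varepsilon)\ge cN(1+\sigma^2/\varepsilon^2)$. Direct queries attain this up to logarithms.

(b) For the Gaussian window, $T_\sigma(\varepsilon)\ge c_\gamma N(\sigma/\varepsilon)^\gamma$.

(c) For the Gaussian window, $T_0(\varepsilon)\le C_\gamma\varepsilon^{-p-\gamma}$.

**Remark 5.9.** Only the exponent is bounded independently of $d$. The constants and the powers of the logarithm grow with $d$, and we make no empirical claim. Our bounds do not match at intermediate noise levels when $\nu>d^2/(d+3)$. At $\sigma=0$, they do not match for curved windows with $1/2<\nu<d/(d-1)$, or for Gaussian windows with $\nu<d/(d-1)$.

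## 6 Conclusion

Direct feedback is not the limit of what multi-resolution queries can achieve. With accurate observations, curved windows reduce the query exponent from $d/\nu$ to $p\le\max(2,1/\nu)$. For $\nu\ge d/(d-1)$ they are as powerful as arbitrary linear measurements. The gain depends on the shape of the window: a cube and a ball can have the same mean and covariance, yet only the ball improves on point evaluations.

# Appendix

## A Tools from Fourier Analysis

For a curved window, let $\Phi_+(\omega)=\max_{y\in W}\omega\cdot y$ and $\Phi_-(\omega)=\min_{y\in W}\omega\cdot y$. These functions are homogeneous of degree one. Away from zero they are smooth, with Hessians of rank $d-1$. A *phase* is one of $\pm\Phi_+,\pm\Phi_-$. Set $R=1+2\max_\pm\sup|\nabla\Phi_\pm|$. We use four published results.

**(F1)** (Stationary phase; Herz 1962; Sogge 2017, §1.2.) On $|\omega|\ge1/4$,
$$\varphi=a_+e^{i\Phi_+}+a_-e^{i\Phi_-},\qquad|\partial^\alpha a_\pm(\omega)|\le C_\alpha|\omega|^{-(d+1)/2-|\alpha|}.$$
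Moreover, $|a_\pm(\omega)|\ge c|\omega|^{-(d+1)/2}$ for large $|\omega|$.

**(F2)** (Littman 1963; Stein 1993, Ch. VIII.) For a phase $\Phi$ and a smooth $b$ supported in $\Omega$,
$$\sup_y\Big|\int e^{i(y\cdot\omega+t\Phi(\omega))}b(\omega)\,d\omega\Big|\le C(1+|t|)^{-(d-1)/2}.$$
For smooth $b$ on the sphere, $|\int_{S^{d-1}}e^{iy\cdot\theta}b(\theta)d\theta|\le C|y|^{-(d-1)/2}$. Both constants depend on finitely many derivatives of $b$.

**(F3)** (Keel and Tao 1998, Theorem 1.2.) Suppose that $\|U(t)\|_{L^2\to L^2}\le C$ and $\|U(t)U(t')^*\|_{L^1\to L^\infty}\le C(1+|t-t'|)^{-(d-1)/2}$. Then $\|U(t)v\|_{L^q(\mathbb R\times\mathbb R^d)}\le C'\|v\|_2$.

**(F4)** (Stein–Tomas; Stein 1993, Ch. IX.) $\|\int_{S^{d-1}}e^{iy\cdot\theta}b(\theta)d\theta\|_{L^q(dy)}\le C\|b\|_{L^2(S^{d-1})}$.

Let $0<h\le r\le1/2$. An *$(h,r)$-family* is a family of multipliers $M_\delta$, $\delta\in[r,2r]$, whose symbols are sums of boundedly many terms $b_\delta(h\omega)e^{i\delta\Phi(\omega)}$. Here $\Phi$ is a phase, $b_\delta$ is supported in $\Omega$, and each derivative of $b_\delta$ is bounded by a constant.

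**Lemma A.1.** Let $M_\delta$ be an $(h,r)$-family with kernels $K_\delta$. Put $V=(r^{d-1}h^{d+1})^{-1}$, $w=w_{x,r}$ and $d\mu=d\xi\,d\delta/r$. Then:

(a) $\|wM_\delta v\|_2\le C\|wv\|_2$.

(b) $\|wM_\delta v\|_{L^q(\mu)}\le CV^{1/(2d+2)}\|wv\|_2$.

(c) $|K_\delta|^2\le CVw_{0,r}^4$, $\ \|K_\delta\|_2^2\le Ch^{-d}$, and $\int_{|y|\ge R}|K_\delta|^2\le C$.

*Proof.* First omit the weights. Plancherel's theorem gives (a) and the bound on $\|K_\delta\|_2$. Rescaling (F2) gives $|K_\delta|\le Ch^{-d}(r/h)^{-(d-1)/2}=CV^{1/2}$.

For (b), rescale to $h=1$ and treat one term $U(t)=1_{[r,2r]}(t)\,b_t(D)e^{it\Phi(D)}$ at a time. It satisfies the hypotheses of (F3) by (F2). Undoing the scaling and normalizing $d\delta$ produces the factor
$$r^{-1/q}h^{(d+1)/q-d/2}=r^{-1/q}h^{-1/2}=V^{1/(2d+2)}.$$

For $|y|\ge R$, the gradient of $y\cdot\omega+\delta\Phi(\omega)$ has length at least $|y|/2$. Integrating by parts $d$ times gives $|K_\delta(y)|\le C|y|^{-d}$, and hence the tail bound.

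Now insert the weights. The kernels $(-y/r)^\alpha K_\delta(y)$ define another $(h,r)$-family $M^{(\alpha)}_\delta$, because differentiating the symbol produces a factor $h\le r$ or $\delta\le2r$. This gives the first bound in (c). Taylor's formula for the polynomial $P=1/w$ gives
$$M_\delta v=\sum_{|\alpha|\le2d}\frac{r^{|\alpha|}\partial^\alpha P}{\alpha!}\,M_\delta^{(\alpha)}(wv).$$
Since $w\,r^{|\alpha|}|\partial^\alpha P|\le C$, the weighted forms of (a) and (b) follow. ∎

## B Proofs

### B.1 Proof: Upper Bound for Curved Windows

*Proof of Lemma 5.1.* Since $n\ge\varepsilon^{-p_3}=\varepsilon^{-d/s}$, we have $h_0^s\le\varepsilon$. If $n\ge N$, then $L=0$ and no level is coarse. So assume $G:=N/n>1$.

Put $h_*=\bar e^{1/(2s)}$. Then $\varepsilon^{1/\nu}\le h_*\le h_0$, so coarse levels have $l\le L$. The choice of $n$ also gives
$$\sigma^2\le\varepsilon^2G^{-2/\kappa},\qquad\frac2\kappa=\max\Big\{\frac{2d}{d-1},\ \frac{3\nu(d+1)}{s(d-1)}\Big\}.\tag{4}$$

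The contributions of $\Delta_l$ satisfy the claimed bounds by definition. Regard $r$ and $\rho$ as functions of $h$. On each of $[h_*,h_0]$ and $[\varepsilon^{1/\nu}/2,h_*]$, every remaining term is a maximum of monomials in $h$. Up to constants, it therefore suffices to check $h=h_0$, $h_*$ and $\varepsilon^{1/\nu}$.

At these three points, $r^{d-1}$ equals respectively
$$h_0^{d-1},\qquad(\varepsilon^{-p_2}/n)^{(4\nu+d-1)/(2s)},\qquad\varepsilon^{-p_1}/n.$$
Hence $r_l\le1/2$ for large $C_1$. The quantity $r^dh^{2s}$ equals $h_0^{2s}/n\le\bar e$ at $h_0$, and $r^d\bar e\le\bar e$ at $h_*$.

On $[h_*,h_0]$ we have $1/(nh^d)=\rho^{(d-1)/2}\le G^{\nu/s}$. Thus
$$\frac{\rho^{d+1}}{nh^d}\le n\rho^{d+1}r^d=\rho^{3(d+1)/2}\le G^{2/\kappa}.$$
At $h=\varepsilon^{1/\nu}$ we have $\rho^{d-1}=1/(nh^d)=G$, so $\rho^{d+1}/(nh^d)=G^{2d/(d-1)}\le G^{2/\kappa}$. Multiplying these bounds by $\sigma^2$ and using (4) gives both claims about $\tau_l$. ∎

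*Proof of Lemma 5.2.* We first show that on $\Omega$, uniformly in $\rho\ge1$, the function $S_\rho$ is bounded below and has bounded derivatives. Expand $|\varphi|^2$ by (F1). The two diagonal terms have bounded derivatives and are at least $c$ for large $\rho$. Since $\Phi_+-\Phi_-\ge c$ on $\Omega$, repeated integration by parts in $t$ makes the cross term and each of its derivatives $O(1/\rho)$. For bounded $\rho$, use compactness and the fact that $t\mapsto\varphi(t\omega)$ is analytic and not identically zero.

It follows from (F1) that $K_{l,\delta}$ is the kernel of an $(h_l,r_l)$-family. Also,
$$u_l(\cdot,\delta)=\rho_l^{(d+1)/2}\varphi(\delta D)\Theta(h_lD)f.$$
The function $\Theta-\psi$ is supported in $|\omega|\ge2\pi-2>4$, so $\tilde\psi\Theta=\psi$. Multiplying symbols and integrating in $\delta$ proves the inversion formula.

The same support property gives $\Theta(h_lD)f=\sum_{k\ge l}f_{l,k}$, where $f_{l,l}=f_l$, $f_{l,l+1}=0$, and $f_{l,k}=\Theta(h_lD)f_k$ for $k\ge l+2$. Therefore
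$$u_l(\cdot,\delta)=\sum_{k\ge l}2^{-(k-l)(d+1)/2}M^{l,k}_\delta f_{l,k},\qquad M_\delta^{l,k}=(r_l/h_k)^{(d+1)/2}\varphi(\delta D)\tilde\psi(h_kD).\tag{5}$$
By (F1), $M^{l,k}$ is an $(h_k,r_l)$-family. Plancherel's theorem and (2) now give the norm bound. ∎

*Proof of Lemma 5.3.* Write $w=w_{x,r_l}$. Since $h_l\le r_l$, translation by $h_lj$ changes $w$ by a factor at most $C(1+|j|)^{2d}$. The decay of $c_j$ then gives $\|wf_{l,k}\|_2\le C\|wf_k\|_2$. By (5), Lemma A.1(b) and $V_l=n^2$,
$$\|wu_l\|_{L^q(\mu_l)}\le Cn^{1/(d+1)}\sum_{k\ge l}2^{-(k-l)d/2}\|wf_k\|_2 .$$

If $k$ is coarse, then $r_k\ge r_l$, so $w\le w_{x,r_k}$. Lemmas 5.2 and A.1(a) give
$$\|wf_k\|_2\le\|w_{x,r_k}f_k\|_2\le Ce_k(x)^{1/2}.\tag{6}$$
If $k$ is fine, then $\|wf_k\|_2\le Ch_k^s\le C\bar e^{1/2}$ by (2). Summing the geometric series finishes the proof. ∎

*Proof of Lemma 5.4.* We have $\int w_{x,r}(\xi)^2dx=Cr^d$. By (3) and Lemmas 5.1 and 5.2,
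$$\mathbb E\int_{\mathcal X_2}\hat e_i\le C\bar e+C\sum_{l\text{ coarse}}r_l^d(h_l^{2s}+\tau_l^2)\le CL\bar e.$$
By Markov's inequality and independence, some $\hat e_i$ has integral at most twice this bound, except with probability $2^{-\Gamma}$. This proves the second claim.

For the first claim, fix $i$ and $x\in\mathcal X_2$. Since $\hat e_i\ge\bar e$, we may assume that $e:=e(x)$ exceeds a large constant multiple of $\bar e$. Then $e=\int F\,d\mu_l$ for some coarse $l$, where $F=w_{x,r_l}^2|u_l|^2$. We discard three sets.

- On $\{\xi\notin\mathcal X_3\}$ we have $w_{x,r_l}^2\le r_l^d$. This set contributes at most $Cr_l^dh_l^{2s}\le C\bar e$.
- The set $\{|u_l|\le2\tau_l\}$ contributes at most $Cr_l^d\tau_l^2\le C\bar e$.
- By Lemma 5.3 and the identity $q/2-1=q/(d+1)$, the set $\{F>\lambda ne\}$ contributes at most $(\lambda ne)^{1-q/2}\int F^{q/2}d\mu_l\le C\lambda^{1-q/2}e$.

For a large constant $\lambda$, the remaining set $E$ has $\int_EF\,d\mu_l\ge e/2$.

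By (3) and Markov's inequality, a probe in $E$ satisfies $|Z|\ge|u_l|/4$ with probability at least $1/2$. These successful probes form a Poisson process. Let $Y$ be the sum of $F/(\lambda ne)$ over its points. The terms lie in $[0,1]$, and $\mathbb EY\ge\Gamma/(4\lambda)$. Chernoff's bound gives $Y\ge\Gamma/(8\lambda)$, except with probability $\exp(-\Gamma/(32\lambda))$. In that case
$$\hat e_i(x)\ge\frac{\lambda eY}{16\Gamma}\ge\frac e{128}.$$

Both $e(x)$ and $\hat e_i(x)$ change by bounded factors when $x$ moves by $O(h_L)$. A union bound over $i$ and a grid of $O(N)$ points completes the proof, for $C_2$ large. ∎

*Proof of Theorem 5.5.* First let $\sigma\le\varepsilon$. Condition on a first batch satisfying Lemma 5.4. Fix $x\in\mathcal X_1$ and a level $l$, and consider one of the sums defining $\hat f_l(x)$.

*Bias.* The mean of the sum is $\int_{\xi\in\mathcal X_2}K_{l,\delta}(x-\xi)\,\mathbb EZ\,d\mu_l$. By Lemma 5.2, Lemma A.1(c) and Cauchy–Schwarz, it differs from $f_l(x)$ by at most $Ch_l^s+C\Delta_lh_l^{-d/2}\le C\varepsilon$.

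*Variance.* Since $\Lambda\ge n$, the variance formula for Poisson sums gives the bound
$$2\int_{\xi\in\mathcal X_2}\frac{|K_{l,\delta}(x-\xi)|^2(|u_l|^2+\tau_l^2)}{\Lambda(\xi)}d\mu_l\le CV_l\int_{\xi\in\mathcal X_2}\frac{w_{x,r_l}^4|u_l|^2}{\Lambda}d\mu_l+\frac{C\tau_l^2}{nh_l^d}.\tag{7}$$
The last term is at most $C\varepsilon^2$ by Lemma 5.1. At a fine level, the first term is at most $CV_lh_l^{2s}/n\le C\varepsilon^2$ by (1).

At a coarse level, the inequality $w_{\xi,r}(y)\ge c\,w_{x,r}(\xi)w_{x,r}(y)$ gives
$$\Lambda(\xi)\ge\frac{cn\,e_l(\xi)}{\bar e}\ge\frac{cn}{\bar e}\,w_{x,r_l}(\xi)^2e_l(x).$$
So the first term in (7) is at most $CV_l\bar e/n=C\varepsilon^2$.

*Reconstruction.* Each sum is within $C\varepsilon$ of $f_l(x)$ with probability at least $3/4$. Taking medians, a union bound shows that with probability $1-\varepsilon$ we have $|\hat f_l-f_l|\le C\varepsilon$ at all levels and at all points of $\mathcal G\cup(h_0\mathbb Z^d\cap\mathcal X_1)$. By (2), $\sum_{l>L}\|f_l\|_\infty\le C\varepsilon$. Also, with probability $1-\varepsilon$, all direct observations have error at most $C\varepsilon\Gamma$.

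Thus $\hat f_>$ approximates $f-f_0$, and $z_j-\hat f_>(h_0j)$ approximates $f_0(h_0j)$, both within $C\varepsilon\Gamma$. The sampling theorem gives
$$f_0(x)=\sum_jf_0(h_0j)\,\vartheta(x/h_0-j),\qquad\text{with}\quad\sum_j|\vartheta(x/h_0-j)|\le C.$$
For $x\in\mathcal X$, the terms outside $\mathcal X_1$ total at most $Ch_0^s\le C\varepsilon$, because $\vartheta$ is Schwartz. Hence $|\hat f-f|\le C\varepsilon\Gamma$ on $\mathcal G$.

*Budget.* By Lemma 5.4 and Poisson tail bounds, the policy makes $\tilde O(n)$ queries except with probability $O(\varepsilon)$. Stop it with an arbitrary output if it would exceed this budget. Since $\|f\|_\infty\le C$, the expected regret is at most $C\varepsilon\Gamma$.

Finally, run the policy with $\varepsilon'=c\varepsilon/\log(1/\varepsilon)$. If $\sigma>\varepsilon'$, average $\lceil(\sigma/\varepsilon')^2\rceil$ repetitions of each query. This gives the stated bound for every $\sigma$. ∎

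### B.2 Proof: Lower Bounds

We use a standard change-of-measure argument in the following form.

**Lemma B.1.** Let $v\in\mathcal F$ satisfy $v(0)=4\varepsilon$ and $v(y)\le2\varepsilon$ for $|y|\ge1/10$. Let $g_v$ be its integrated feedback, and put
$$I=\sup_{\delta\in[0,1]}\int\min\{1,\ g_v(\xi,\delta)^2/\sigma^2\}\,d\xi,$$
with $0/0=0$. Then $T_\sigma(\varepsilon)\ge1/(9I)$.

*Proof.* Suppose that $TI\le1/9$. Let $Y$ be uniform on $\mathcal X$. Let $P_0$ and $P_Y$ be the laws of the transcript under $f=0$ and $f=v(\cdot-Y)$. Define $P_Y'$ from $P_Y$ by replacing every mean of magnitude greater than $\sigma$ with zero.

Let $E_Y$ be the event that $|\hat x-Y|<1/10$, or that some query has $|g_v(\xi-Y,\delta)|>\sigma$. The laws $P_Y$ and $P_Y'$ agree off $E_Y$, so they give it the same probability.

Averaging over $Y$, we have $\mathbb E P_0(E_Y)\le1/25+TI$. The chain rule gives $\mathbb E\,\mathrm{KL}(P_0\|P_Y')\le TI/2$. By Pinsker's inequality,
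$$\mathbb EP_Y(E_Y)\le\tfrac1{25}+TI+\tfrac12\sqrt{TI}<\tfrac12 .$$
Off $E_Y$ the regret is at least $2\varepsilon$, so its expectation exceeds $\varepsilon$. ∎

*Proof of Theorem 5.6(a) and (c).* Take $b\in C_c^\infty$ with $b(0)=1$ and $\int b=0$. Put
$$v=4\varepsilon\,b(\cdot/h),\qquad h=C\varepsilon^{1/\nu}.\tag{8}$$
The $H^s$ norm of $v$ is $O(\varepsilon h^{-\nu})$, so $v\in\mathcal F$ for large $C$. For any window, $\int g_v^2\,d\xi\le\|v\|_2^2\le C\varepsilon^2h^d$. Lemma B.1 gives (a).

For a curved window, put $\rho=\max(1,\delta/h)\le1/h$. Then $|g_v|\le C\varepsilon\rho^{-d}$. If $\delta\le h$, the support of $g_v(\cdot,\delta)$ has volume $O(h^d)$. If $\delta>h$, then because $\int v=0$, the feedback vanishes unless the boundary of $\xi+\delta W$ passes within $O(h)$ of the origin. In both cases the support has volume at most $Ch^d\rho^{d-1}$. Thus
$$I\le\sup_{1\le\rho\le1/h}Ch^d\rho^{d-1}\min\{1,(\varepsilon/\sigma)^2\rho^{-2d}\}.$$
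This is at most $Ch$. Since $\min(1,t)\le t^{(d-1)/(2d)}$, it is also at most $Ch^d(\varepsilon/\sigma)^{1-1/d}$. This proves (c). ∎

*Proof of Theorem 5.6(d).* Assume $\sigma>0$. Let $b(0)=1$, with $\hat b$ smooth and supported in $[1,2]\times[-1,1]^{d-1}$. Writing $y=(y_1,y')$, put
$$v(y)=4\varepsilon\operatorname{Re}b(y_1/h,\ y'/\sqrt h),\qquad h=C\varepsilon^{4/(4\nu+d-1)}.$$
Its $H^s$ norm is $O(\varepsilon h^{-s+(d+1)/4})$, which is at most one for large $C$. With $\omega=(\theta_1/h,\theta'/\sqrt h)$,
$$g_v(\xi,\delta)=\frac{4\varepsilon}{(2\pi)^d}\operatorname{Re}\int\hat b(\theta)\varphi(\delta\omega)e^{i\omega\cdot\xi}d\theta .$$

If $\delta\le h$, then $\varphi(\delta\omega)$ has bounded derivatives in $\theta$. If $\delta>h$, use (F1), whose amplitudes $a_\pm(\delta\omega)$ have bounded derivatives in $\theta$. To treat the phases, let $y_\pm=\nabla\Phi_\pm(1,0,\dots,0)$. Homogeneity gives
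$$\Phi_\pm(\omega)-y_\pm\cdot\omega=\frac{\theta_1}h\,\Psi_\pm\big(\sqrt h\,\theta'/\theta_1\big),$$
where $\Psi_\pm$ is smooth and vanishes to second order at zero. This difference therefore has bounded derivatives in $\theta$ as well.

Since $\delta\le1$, integration by parts shows that for each $j$, $|g_v(\cdot,\delta)|$ is bounded by a sum of two translates of
$$C_j\,\varepsilon\,\big(1+|\xi_1|/h+|\xi'|/\sqrt h\big)^{-j}.$$
Use $\min(1,t^2)\le|t|^\gamma$ and take $j>d/\gamma$. Then
$$I\le C_\gamma(\varepsilon/\sigma)^\gamma h^{(d+1)/2}\le C_\gamma(\varepsilon/\sigma)^\gamma\varepsilon^{p_2},$$
and Lemma B.1 applies. ∎

*Proof of Theorem 5.6(b).* Split $\mathcal X$ into $m=h^{-d}$ cells. Let $0\le b_i\le1$ be translates of one rescaled smooth bump, with $b_i$ supported in cell $i$ and of maximum one. Then $\|\sum\theta_ib_i\|_{H^s}\le Ch^{-\nu}|\theta|_2$. This follows from disjointness of the supports at integer orders, and then by interpolation.

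Let $\lambda=8\sqrt{\log m}$. Draw $\zeta\sim\mathcal N(0,I_m)$, and obtain $\theta$ by adding $\lambda$ to a uniformly chosen coordinate $J$. Put $f=(8\varepsilon/\lambda)\sum\theta_ib_i$, with $h$ a sufficiently large multiple of $\varepsilon^{1/s}$. Then $m\asymp\varepsilon^{-p_3}$.

The event $E=\{|\zeta|_2\le2\sqrt m,\ |\zeta|_\infty\le\lambda/4\}$ has probability $1-o(1)$. On $E$ we have $f\in\mathcal F$, and every point outside cell $J$ has regret at least $4\varepsilon$.

Give the policy exact measurements, since it can simulate the noise. By Gram–Schmidt, we may assume that it observes inner products of $\theta$ with adaptively chosen orthonormal vectors $v_t$. Given the past and $J=i$, observation $t$ is $\mathcal N(\lambda v_{t,i},1)$. Without the added spike it is $\mathcal N(0,1)$. Writing $P_i$ and $P_0$ for these transcript laws,
$$\frac1m\sum_i\mathrm{KL}(P_0\|P_i)=\frac{\lambda^2}{2m}\,\mathbb E_0\sum_t|v_t|_2^2=\frac{\lambda^2T}{2m}.$$

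If $T\le m/(4\lambda^2)$, Pinsker's inequality bounds the probability of returning cell $J$ by $1/m+1/4$. The expected regret given $E$ then exceeds $\varepsilon$, and so does the expected regret for some $f\in\mathcal F$. ∎

### B.3 Proof: Polytope and Gaussian Windows

*Proof of Theorem 5.8(a).* Let $\mathcal D$ be the product of the directional derivatives along all edges of the polytope $W$. Near any point other than a vertex, $1_W$ is invariant along some edge direction. So the distribution $\mathcal D1_W$ is supported on the vertices.

Use (8) with $b=\mathcal Db_0$, where $b_0\in C_c^\infty$ is chosen so that $b(0)=1$. Integration by parts shows that $g_v(\xi,\delta)=0$ unless a vertex of $\xi+\delta W$ lies within $O(h)$ of the origin. Hence $I\le Ch^d$. Lemma B.1 and Theorem 5.6(a) give the lower bound.

For the upper bound, run Algorithm 1 with $n=N$, repeating queries as in the proof of Theorem 5.5. Then $L=0$, so only direct queries are made. ∎

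*Proof of Theorem 5.8(b).* Assume $\sigma>0$. Use (8) with $\hat b$ proportional to $\psi$ and $b(0)=1$. The symbols $\psi(\omega)e^{-t|\omega|^2}$ have derivatives bounded uniformly in $t\ge0$. Hence $|g_v(\xi,\delta)|\le C_j\varepsilon(1+|\xi|/h)^{-j}$ for every $j$. As in the proof of Theorem 5.6(d), this gives $I\le C_\gamma h^d(\varepsilon/\sigma)^\gamma$. ∎

*Proof of Theorem 5.8(c).* Keep the schedule of Section 4 with $\sigma=0$, so that $\tau_l=\Delta_l$. Apply Appendix A to the unit ball, whose phases are $\pm|\omega|$. Redefine
$$u_l(\cdot,\delta)=e^{i\delta|D|}f_l,\qquad K_{l,\delta}=\text{the kernel of }e^{-i\delta|D|}\tilde\psi(h_lD).$$
Here $\delta\in[r_l,2r_l]$ is only a parameter, and no longer the size of a query. Lemma 5.2 is immediate, and (6) follows as before. In Steps 1 and 2 we drop the index $l$ from $h,r,\rho,V$ and $\pi$.

*Step 1: $m=\lceil\rho\varepsilon^{-\gamma/2}\rceil$ queries at $\xi$ determine $u_l(\xi,\delta)$ within $\Delta_l$, for all $\delta$ at once.* We have $u_l(\xi,\delta)=\int f(\xi+y)k(y)dy$, where $k$ is radial and $\hat k=e^{i\delta|\omega|}\psi(h\omega)$. Put $\ell=\sqrt{rh}$ and $\mathsf H=-\ell^2\nabla^2+|y|^2/\ell^2$. Plancherel's theorem gives
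$$\|y^\alpha\partial^{\alpha'}k\|_2\le C_{\alpha,\alpha'}\,r^{|\alpha|}h^{-|\alpha'|-d/2},\qquad\text{and so}\qquad\|\mathsf H^jk\|_2\le C_j\rho^jh^{-d/2}.$$

The radial functions in $L^2$ have an orthogonal basis of Laguerre functions $Q_i(|y|^2)e^{-|y|^2/2\ell^2}$, with $\deg Q_i=i$. These are eigenfunctions of $\mathsf H$ with eigenvalues $4i+d$. So $k$ is within $C_j(\rho/m)^jh^{-d/2}$ of the span $\mathcal S$ of the first $m$ of them. This is at most $\Delta_l/2$ for a large fixed $j$.

The span of the Gaussians $e^{-(1+it)|y|^2/2\ell^2}$, with integer index $0\le i<m$ and $t>0$, contains the functions
$$\Big(\frac{1-e^{-t|y|^2/2\ell^2}}t\Big)^ie^{-|y|^2/2\ell^2},\qquad0\le i<m.$$
As $t\to0$, these converge in $L^2$ to a basis of $\mathcal S$. For small $t$, the kernel $k$ is therefore within $\Delta_l$ of the span of these Gaussians, uniformly in $\delta$. Each Gaussian is a multiple of a query window at $\xi$, and $\|f\|_2\le1$. This proves the claim. Call these $m$ queries a *sweep*, and denote its output by $Z(\delta)$.

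*Step 2: integrating over $\delta$ improves Lemma A.1.* Consider an $(h,r)$-family whose terms have the form $(\delta/r)^jb(h\omega)e^{\pm i\delta|\omega|}$, with $b$ independent of $\delta$. We claim that
$$\big\|\,\|wM_\delta v\|_{L^2(\pi)}\big\|_{L^q(d\xi)}\le C(V/\rho^2)^{1/(2d+2)}\|wv\|_2,\qquad\int|K_\delta|^2d\pi\le C\frac V\rho\,w_{0,r}^4.\tag{9}$$
These families are closed under $M\mapsto M^{(\alpha)}$. As in Lemma A.1, it suffices to treat one term, without weights and without the bounded factor $(\delta/r)^j$.

Rescale to $h=1$ and write $\omega=\lambda\theta$ in polar coordinates. Plancherel's theorem in $\delta$, Minkowski's inequality and (F4) give $\|M_\delta v\|_{L^q(d\xi;L^2(d\delta))}\le C\|v\|_2$. Undoing the scaling produces the factor $\rho^{-1/2}h^{-d/(d+1)}=(V/\rho^2)^{1/(2d+2)}$.

At $h=1$, the second claim reads $\int|K_\delta(y)|^2d\pi\le C\rho^{-d}$. For $|y|\ge\rho/2$, Plancherel's theorem in $\delta$ and the spherical bound in (F2) bound the integral by $C\rho^{-1}|y|^{-(d-1)}$. For $|y|<\rho/2$, the phase has gradient at least $\rho/2$, and integration by parts applies. This proves (9).

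*Step 3: the policy.* Run Algorithm 1 with sweeps in place of probes. At level $l$, draw the Poisson processes in $\xi$ alone and divide their intensities by $\rho_l$. Replace $Z^2$ by $\rho_l\|Z\|^2_{L^2(\pi_l)}$, and replace $K_{l,\delta}Z$ by $\rho_l\operatorname{Re}\int K_{l,\delta}Z\,d\pi_l$.

Put $U_l(\xi)=\|u_l(\xi,\cdot)\|_{L^2(\pi_l)}$. At coarse levels, (6) and (9) give
$$\|w_{x,r_l}U_l\|_q\le C(n/\rho_l)^{1/(d+1)}e(x)^{1/2}.$$
Hence the proof of Lemma 5.4 applies with $U_l$ in place of $|u_l|$, and with $n/\rho_l$ in place of $n$ in the sampling intensity and the truncation threshold.

In the second batch the bias bound is unchanged. By Cauchy–Schwarz in $\delta$ and (9), the variance is at most
$$\int_{\mathcal X_2}\frac{2\rho_l}{\Lambda}\,\|K_{l,\cdot}(x-\xi)\|^2_{L^2(\pi_l)}(U_l^2+\Delta_l^2)\,d\xi\le CV_l\int_{\mathcal X_2}\frac{w_{x,r_l}^4U_l^2}{\Lambda}d\xi+\frac{C\rho_l\Delta_l^2}{nh_l^d}.$$
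The first term is the first term of (7), and the second equals $C\bar e/n$. Both are at most $C\varepsilon^2$, so the reconstruction proceeds as before.

With probability $1-O(\varepsilon)$, each level $l$ makes $\tilde O(1+n/\rho_l)$ sweeps. Since $\rho_l\le1/h_l\le2\varepsilon^{-p_1}\le2n$, the total number of queries is $\tilde O(n\varepsilon^{-\gamma/2})$. Capping the budget and rescaling $\varepsilon$ as in Theorem 5.5 gives $T_0(\varepsilon)\le C_\gamma\varepsilon^{-p-\gamma}$. ∎
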